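# A converse to decimation in super-resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decimation replaces the problem of fitting $n$ spikes to spectral data on $[-\Omega,\Omega]$ by small problems on arithmetic progressions. Its existing analysis assumes that the data come from $n$ spikes and weak noise. We prove a converse that needs no signal model. The data may be any square-integrable function on the continuous band, and the nodes range over all real numbers. Take one progression of $(2n/\eta)^{O(1)}$ points with random step and offset. Its optimal least squares misfit equals the full-band optimum in expectation, up to a factor $1-\eta$. With probability $1-\eta$, the aliases of every decimated minimizer come within a factor $1+\eta$ of that optimum. We also prove a nonlinear Whitney inequality: in every $L^s$, $1\le s\le\infty$, the distance from the data to $n$-spike signals is equivalent to the size of the residuals on progressions of $2n+1$ points. No constant depends on the bandwidth, the node separation or the signal-to-noise ratio. The exponent in the sample bound is large, and we do not give a procedure for selecting the alias.

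## I. Introduction

Many inverse problems in imaging, spectroscopy and array processing require fitting an impulse train $\sum_{k=1}^n\alpha_k\delta(x-x_k)$ to data of the form
$$g(\omega)=\sum_{k=1}^n\alpha_ke^{2\pi\mathrm jx_k\omega}+e(\omega),\qquad \omega\in[-\Omega,\Omega],\tag{1}$$
where $|e(\omega)|\le\epsilon$. When some nodes $x_k$ are closer than $1/\Omega$, this is the super-resolution (SR) problem. A central tool in its study is *decimation*, which keeps only a few equispaced samples whose spacing is comparable to $\Omega$. Decimation underlies the min-max bounds of Batenkov, Goldman and Yomdin [1], the Decimated Prony's method of Katz, Diab and Batenkov [2], [3], and its refinement by Diab [4].

These results pass from the model (1) to the sub-problem. A user of a decimated method also needs the opposite direction. Suppose that $n$ spikes fit the retained samples. Do $n$ spikes fit the rest of the band, and how well? Is the decimated fit, up to aliasing, as good as the best fit to all the data? The questions matter most when $n$ and $\epsilon$ are unknown, or when (1) may fail altogether. Agreement between decimated sub-problems is already used for validation in practice [5].

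In this work we answer these questions for arbitrary data on the band, with unrestricted real nodes. One random decimation, of size polynomial in $n/\eta$ and independent of $\Omega$, preserves the expected value of the least squares problem, and its solutions up to aliasing, with relative error $\eta$. With high probability, the observed misfit also bounds the misfit of an alias on all but an $\eta$ fraction of the band (Theorem 2).

At the price of a constant depending on $n$, progressions of $2n+1$ points suffice (Theorem 4). This is one point more than Prony's method uses. In particular, the smallest noise level for which (1) holds almost everywhere is equivalent to the essential supremum of the residuals of these sub-problems.

## II. Towards a converse

Write $\chi_x(\omega)=e^{2\pi\mathrm jx\omega}$ and
$$\mathcal E_n=\Big\{\sum_{k=1}^n\alpha_k\chi_{x_k}:\ \alpha_k\in\mathbb C,\ x_k\in\mathbb R\Big\}.$$
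We impose no bound on the amplitudes, the nodes or their separation. Functions on the band are Borel and finite everywhere. Lebesgue measure on the band, denoted $|\cdot|$, is normalized to have mass one, and $\|\cdot\|$ is the corresponding $L^2$ norm. We also use the *trimmed norm*
$$\|F\|_{(\eta)}=\inf_{|B|\le\eta}\|F\mathbf 1_{B^c}\|.$$

**Definition 1.** Let $K$ be a positive integer. Choose $\lambda$ uniformly in $\mathcal J=[\Omega/K,2\Omega/K]$, and then $a$ uniformly in $[0,\lambda)$. The set $L=(a+\lambda\mathbb Z)\cap[-\Omega,\Omega]$ is a **random decimation of order $K$**. It has between $K$ and $2K+1$ points. Put
$$\|F\|_L^2=\frac{\lambda}{2\Omega}\sum_{\omega\in L}|F(\omega)|^2,\qquad E_n(g)=\inf_{p\in\mathcal E_n}\|g-p\|,\qquad E_n(g;L)=\inf_{p\in\mathcal E_n}\|g-p\|_L .$$

**Definition 2.** An **alias** of $p=\sum_k\alpha_k\chi_{x_k}$ is a sum
$$\tilde p=\sum_k\alpha_ke^{-2\pi\mathrm jm_ka/\lambda}\chi_{x_k+m_k/\lambda},\qquad m_k\in\mathbb Z .$$
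We write $\tilde p\sim p$. Note that $\tilde p=p$ on $L$.

The linear prototype of our results is classical.

**Theorem 1** (Whitney [6]). *Let $g$ be continuous on a compact interval. Its uniform distance to the polynomials of degree less than $n$ is at most a constant, depending only on $n$, times the largest modulus of its $n$-th differences along progressions in the interval.*

For exponential sums an exact statement is known. Answering a question of Popoviciu, Radó showed that a continuous function on $\mathbb R$ whose equispaced Hankel determinants of a given order all vanish is an exponential polynomial [7], [8]. Robust local tests are known for homomorphisms and polynomials [9]–[11]. On the Boolean cube, Fourier sparsity can be tested with a number of queries independent of the dimension, up to an error proportional to the energy of the whole function [12], [13]. On an interval, Chen, Kane, Price and Song [14] approximate sparse signals with no separation assumption, from a number of samples that grows logarithmically with $\Omega$; see [15] for recent improvements. We are not aware of a published analogue of Theorem 1 for $\mathcal E_n$ with general $n$.

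Two examples show what must be overcome. Let $g(\omega)=e^{2\pi\mathrm j\theta\omega^2}$ with $\theta$ large, so that $E_1(g)$ is close to $1$.

- *Independent samples overfit.* Independent uniform frequencies are almost surely linearly independent over $\mathbb Q$. By Kronecker's theorem, a single $\chi_x$ then matches $g$ on them to any accuracy.
- *Finitely many rates do not suffice.* By Dirichlet's theorem, $\theta$ can be chosen with $\theta\lambda^2$ arbitrarily close to an integer for every $\lambda$ in a given finite set. On every progression with one of these steps, $g$ is then nearly a pure exponential.

Our approach has three steps.

1. Split $g$ into a long exponential sum and a remainder that correlates with no exponential, as in the weak regularity lemma [16].
2. Show that a random decimation of the remainder still correlates with no exponential. This is the main step (Proposition 6).
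3. Treat the long sum by collision avoidance, as in [1], with constants polynomial in its length.

## III. Decimation for arbitrary data

Our first result compares the decimated and the full least squares problems. Its proof, like that of Theorem 4, is in the Appendix.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $n\ge1$, $0<\eta\le\frac12$ and $K\ge(2n/\eta)^{C_0}$. Fix a function $g$ on $[-\Omega,\Omega]$, and let $L$ be a random decimation of order $K$.*

*(a) If $g\in L^2$, then*
$$(1-\eta)E_n(g)^2\le\mathbb E\,E_n(g;L)^2\le E_n(g)^2 .$$

*(b) If $g\in L^2$, then with probability at least $1-\eta$, all $p\in\mathcal E_n$ satisfy*
$$\inf_{\tilde p\sim p}\|g-\tilde p\|^2\le(1+\eta)\Big(E_n(g)^2+\|g-p\|_L^2-E_n(g;L)^2\Big).$$

*(c) With probability at least $1-\eta$, all $p\in\mathcal E_n$ satisfy*
$$\inf_{\tilde p\sim p}\|g-\tilde p\|_{(\eta)}^2\le(1+\eta)\|g-p\|_L^2 .$$

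The errors are relative to the misfit, however small it is compared with $\|g\|$. This is essential in SR, where the admissible noise is a high power of the node separation. Trimming cannot be omitted in (c), since $L$ will usually miss a narrow, tall peak of $g$.

**Remark 1.** Part (b) is a model-free form of Property P\* of [2], which says that the aliases of the decimated solution include approximations of the true nodes. Suppose (1) holds with only $\|e\|\le\epsilon$, and $\|g-p\|_L^2\le E_n(g;L)^2+\epsilon^2$, where $\epsilon>0$. On the event in (b), some alias satisfies $\|g-\tilde p\|\le2\epsilon$. By Lemma 7 below, it is uniformly within $O(n^2\epsilon)$ of the noiseless signal. It therefore lies in the error set whose diameter determines the min-max rates in [1].

Part (c) gives a test of the model itself.

> **Algorithm 1: Decimated validation**
>
> **Input:** $n,\epsilon,\eta$ and access to $g$.
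> 1. Draw a random decimation $L$ of order $K=\lceil(2n/\eta)^{C_0}\rceil$.
> 2. Accept if $E_n(g;L)^2\le(1+\eta)\epsilon^2$, and reject otherwise.

**Corollary 3.** *Algorithm 1 always accepts data of the form (1). If $\inf_{f\in\mathcal E_n}\|g-f\|_{(\eta)}>(1+\eta)\epsilon$, it rejects with probability at least $1-\eta$.*

Indeed, (1) gives $\|e\|_L^2\le(1+1/K)\epsilon^2$, and the second claim follows from (c).

Acceptance is a semialgebraic condition on at most $2K+1$ samples. For fixed $n$ and $\eta$, it can therefore be decided with a number of arithmetic operations and comparisons independent of $\Omega$.

Next we pass to sub-problems of the size used by Prony's method.

**Definition 3.** For $\omega,\omega'\in[-\Omega,\Omega]$, let $\omega_k=\omega+k(\omega'-\omega)/(2n)$. The **Prony residual** of $g$ is
$$R(\omega,\omega')=\inf_{p\in\mathcal E_n}\ \max_{0\le k\le2n}|g(\omega_k)-p(\omega_k)| .$$
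Norms of $R$ refer to the uniform probability measure on $[-\Omega,\Omega]^2$.

**Theorem 4.** *There is an absolute constant $C_1$ such that, with $W_n=(2n)^{C_1n}$, every function $g$ on $[-\Omega,\Omega]$ has the following properties.*

*(a) Let $\epsilon>0$, and suppose that $R\le\epsilon$ outside a set of measure $\rho\le(2n)^{-C_1}$. Then some $f\in\mathcal E_n$ satisfies $|g-f|\le W_n\epsilon$ outside a set of measure at most $2\rho$.*

*(b) For $1\le s\le\infty$,*
$$(4n+2)^{-1/s}\|R\|_{L^s}\le\inf_{f\in\mathcal E_n}\|g-f\|_{L^s}\le W_n\|R\|_{L^s}.$$

Each sub-problem may be fitted with its own nodes and amplitudes. No agreement between these fits is assumed.

**Remark 2.** The length $2n+1$ cannot be lowered to $2n$ for all $n$. For $n=1$, every function of modulus one is matched exactly on any two points.

**Remark 3.** Theorem 4 is false if arbitrary damping is allowed. Take $n=2$ and $g(t)=\sin(\delta\log t)$ on $(0,1]$. On an increasing progression of five points, the last four values agree to within $\delta\log4$, and a rapidly decaying exponential corrects the first value. Thus all residuals are $O(\delta)$. Yet the $L^\infty$ distance from $g$ to the continuous functions on $[0,1]$ is $1$.

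## IV. Discussion

Our proof gives a very large value of $C_0$, and the true dependence of $K$ on $n$ and $\eta$ remains open. So does the growth of the best constant $W_n$. We have assumed, as in [1], [2], that $g$ can be sampled at any real frequency in the band. Integer decimation of discrete data has additional collisions at rational node differences and needs a separate analysis. Finally, Theorem 2 shows that a good alias exists. Finding it is a separate task that requires further samples.

## Appendix

All statements are invariant under affine changes of the variable $\omega$. We therefore take the band to be $[0,1]$, so that $\mathcal J=[\frac1{2K},\frac1K]$. Then $\lambda$ has density $2K$, and $1/\lambda$ has density at most $2/K$ on $[K,2K]$.

Functions on the band are extended by zero, and $C$ denotes absolute constants that may change from line to line. We write
$$S_L(F)=\lambda\sum_{t\in L}F(t),\qquad\langle F,G\rangle_L=S_L(F\bar G),$$
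$$\hat F(x)=\langle F,\chi_x\rangle,\qquad M_L(F)=\sup_{x\in\mathbb R}|\langle F,\chi_x\rangle_L| .$$

### A. Decimation creates no spectral lines

**Lemma 5.** *Let $F\in L^2[0,1]$. For every $\lambda$, the mean of $S_L(F)$ over $a$ is $\int F$. Moreover, $\operatorname{Var}S_L(F)\le3\|F\|^2/K$.*

*Proof.* As a $\lambda$-periodic function of $a$, the sum $S_L(F)$ has Fourier coefficients $\hat F(l/\lambda)$. This gives the mean, and
$$\operatorname{Var}S_L(F)=\sum_{l\ne0}\mathbb E|\hat F(l/\lambda)|^2\le\frac2K\int|\hat F(\xi)|^2\sum_{l:\ K\le\xi/l\le2K}\frac1{|l|}\,d\xi .$$
The inner sum is at most $3/2$. ∎

**Proposition 6.** *Let $\|v\|\le1$ and $\sup|\hat v|\le\vartheta$, where $1/K\le\vartheta\le1$. Then $\mathbb E\,M_L(v)^2\le C\vartheta^{1/192}$.*

The first two steps below use differencing and the Cauchy–Schwarz inequality in the manner of Gowers [17]. The third exploits the averaging over many four-point patterns.

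*Proof.* Fix a function $b$ on $[0,1]$ with $|b|\le1$, to be chosen in Step 4. We first bound the mean of
$$N=\sup_x|\langle v,\chi_x\rangle_L|\,|\langle b,\chi_x\rangle_L| .$$

*Step 1: reduction to four-point averages.* For an integer $h$, let $F_h(t)=v(t)\bar b(t+h\lambda)$ and $c_h=S_L(F_h)$. Expanding $\langle v,\chi_x\rangle_L\overline{\langle b,\chi_x\rangle_L}$ gives
$$N\le\frac1K\sum_{|h|\le2K}|c_h| .$$
Clearly $\mathbb E|c_0|\le1$. For $h\neq0$, write
$$c_h=\lambda\sum_{t\in a+\lambda\mathbb Z}\frac1K\sum_{i=1}^KF_h(t+i\lambda).$$
Only points $t\in[-1,1]$ contribute, and there are at most $3/\lambda$ of them. Apply Cauchy–Schwarz, average over $a$, and extend the integral over $\lambda$ to all of $\mathbb R$. This yields
$$\mathbb E|c_h|^2\le6K\iint_{\mathbb R^2}\Big|\frac1K\sum_{i=1}^KF_h(t+i\lambda)\Big|^2dt\,d\lambda\le\frac6{|h|}\sum_{|k|<K}|T(k/h)|,$$
where
$$T(r)=\iint v(y)\bar b(z)H_r(y,z)\,dy\,dz,\qquad H_r(y,z)=\bar v\big(y+r(z-y)\big)\,b\big(z+r(z-y)\big).$$
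For the second inequality we expanded the square, translated $t$, and substituted $y=t$, $z=t+h\lambda$.

The linear map in the definition of $H_r$ has determinant one. Hence $\|H_r\|_{L^2(\mathbb R^2)}\le1$ and $|T(r)|\le1$.

Now use $\mathbb E|c_h|\le(\mathbb E|c_h|^2)^{1/2}$ and Hölder's inequality with exponents $8/7$ and $8$. Since $K^{-1}\sum_{0<|h|\le2K}(K/|h|)^{4/7}\le C$, we obtain
$$\mathbb EN\le\frac1K+C\,\Sigma^{1/8},\qquad\Sigma=\frac1{K^2}\sum_{0<|h|\le2K}\ \sum_{|k|<K}|T(k/h)|^4 .\tag{2}$$

*Step 2: passage to nonnegative functions.* Define
$$P_u(\xi)=\Big|\int v(t)\bar v(t+u)e^{-2\pi\mathrm j\xi t}dt\Big|^2,$$
$$\Phi_v(u,u')=\int v(t)\bar v(t+u)\bar v(t+u')v(t+u+u')\,dt .$$
Define $Q_u$ and $\Phi_b$ in the same way from $b$. For almost every $u$, the function $\Phi_v(u,\cdot)$ is the Fourier transform of $P_u$. The same holds for $\Phi_b$ and $Q_u$, for every $u$.

We have $P_u=0$ for $|u|>1$. Cauchy–Schwarz and Plancherel's theorem give
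$$0\le P_u,Q_u\le1,\qquad\iint P_u(\xi)\,du\,d\xi\le1,\qquad\int P_u(\xi)\,du\le\vartheta^2 .\tag{3}$$
The last bound holds because the integral equals $\int|\hat v(x)|^2|\hat v(x+\xi)|^2dx$.

Since $|b|\le1$, we can write $Q_u=|D|^2$ with $\|D\|_{L^2}\le1$ and $\|D'\|_{L^2}\le2\pi$. Consequently
$$\int Q_u\le1,\qquad\sum_{i\in\mathbb Z}\max_{[i,i+1]}Q_u\le\int\big(Q_u+|Q_u'|\big)\le1+4\pi .\tag{4}$$

The number $|T(r)|$ is at most the norm of the integral operator with kernel $H_r$. Its fourth power is therefore at most
$$\operatorname{tr}(H_r^*H_r)^2=\int_{\mathbb R^4}H_r(y,z)\bar H_r(y+\sigma,z)\bar H_r(y,z+\tau)H_r(y+\sigma,z+\tau)\,dy\,dz\,d\sigma\,d\tau .$$
This integral converges absolutely because $H_r\in L^2$. Integrating in $y,z$ by the same change of variables of determinant one, we find that it equals
$$\iint\overline{\Phi_v\big(r\tau,(1-r)\sigma\big)}\;\Phi_b\big((1+r)\tau,-r\sigma\big)\,d\sigma\,d\tau .$$

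Let $r=k/h$ with $k\ne0$, and put $l=h+k$. Substituting $\tau=hw$ and $\sigma=-hw'$ turns the last integral into
$$h^2\iint\overline{\Phi_v\big(kw,(k-h)w'\big)}\,\Phi_b(lw,kw')\,dw'\,dw .$$
Fourier inversion in $w'$ then gives
$$|T(k/h)|^4\le\frac{h^2}{|k|}\iint P_{kw}(\xi)\,Q_{lw}\big((2-l/k)\xi\big)\,d\xi\,dw .\tag{5}$$

*Step 3: averaging over $h$ and $k$.* Put $\gamma=\vartheta^{1/16}\ge1/K$. Call a pair in (2) *regular* if $|k|\ge\gamma K$ and $|2k-l|=|k-h|\ge\gamma K$. The other pairs contribute at most $C\gamma$ to $\Sigma$.

For a regular pair, $h^2/|k|\le4K/\gamma$. By (3), the range $|\xi|\le1/\vartheta$ contributes at most $8\vartheta/\gamma^2$ to (5). Hence
$$\Sigma\le C\gamma+\frac{C\vartheta}{\gamma^2}+\frac4\gamma\Sigma_1,\tag{6}$$
where, with sums over regular pairs,
$$\Sigma_1=\sum_k\iint_{|\xi|>1/\vartheta}P_{kw}(\xi)\,\frac1K\sum_lQ_{lw}\big((2-l/k)\xi\big)\,d\xi\,dw .$$

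The weights $P_{kw}(\xi)$ have total mass at most $\sum_k1/|k|\le2/\gamma$. They are bounded by $1$ and vanish for $|w|>1/(\gamma K)$. By Cauchy–Schwarz,
$$\Sigma_1^2\le\frac2\gamma\int_{|w|\le1/(\gamma K)}\frac1{K^2}\sum_{|l|,|l'|\le3K}I_{l,l'}(w)\,dw,\tag{7}$$
where
$$I_{l,l'}(w)=\sum_k\int_{|\xi|>1/\vartheta}Q_{lw}\big((2-l/k)\xi\big)\,Q_{l'w}\big((2-l'/k)\xi\big)\,d\xi$$
and $k$ runs over the indices that are regular with both $l$ and $l'$.

Substitute $y=(2-l/k)\xi$. Since $|2-l/k|\ge\gamma$,
$$I_{l,l'}(w)\le\frac1\gamma\int_{|y|>\gamma/\vartheta}Q_{lw}(y)\sum_kQ_{l'w}(y_k)\,dy,\qquad y_k=y+\frac{(l-l')y}{2k-l}.$$
Because $|2k-l|\le3K$, we have
$$|y_k-y_{k'}|\ge\frac{2\gamma\,|l-l'|\,|k-k'|}{9\vartheta K^2}.$$
For $l\ne l'$, the number of points $y_k$ in any unit interval is thus at most
$$\min\Big(2K,\ 1+\frac{9\vartheta K^2}{2\gamma|l-l'|}\Big)\le1+3K\Big(\frac{\vartheta K}{\gamma|l-l'|}\Big)^{1/2}.$$
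By (4), $I_{l,l'}$ is at most $C/\gamma$ times this number. Also $I_{l,l}\le2K/\gamma$. Summing, and using $K\vartheta\ge1$, we get
$$\frac1{K^2}\sum_{l,l'}I_{l,l'}(w)\le CK\gamma^{-3/2}\vartheta^{1/2}.$$

Now (7) gives $\Sigma_1\le C\gamma^{-2}\vartheta^{1/4}=C\gamma^2$. By (6), $\Sigma\le C\gamma$, and by (2), $\mathbb EN\le C\vartheta^{1/128}$.

*Step 4: choice of $b$.* Let $A=\vartheta^{-1/384}$, $b=A^{-1}v\mathbf 1_{\{|v|\le A\}}$ and $v_1=v-Ab$. Then $\int|v_1|\le1/A$. From $v=Ab+v_1$ we get $M_L(v)^2\le AN+M_L(v)S_L(|v_1|)$, and hence
$$M_L(v)^2\le2AN+S_L(|v_1|)^2 .$$
By Lemma 5, the right side has mean at most $CA\vartheta^{1/128}+A^{-2}+3/K\le C\vartheta^{1/192}$. ∎

### B. Exponential sums and their aliases

We use one published estimate, the Turán-type inequality of Kós [18], sharpened by Erdélyi [19]:
$$|q(0)|\le Ck\,\|q\|_{L^2[0,1]}\qquad\text{for all }q\in\mathcal E_k .\tag{8}$$
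By reflection, it also holds at the endpoint $1$. The triangular action of differentiation used below is familiar from Müntz–Legendre systems [20].

**Lemma 7.** *The span of $\chi_{x_1},\dots,\chi_{x_k}$, with distinct real nodes, has an orthonormal basis $\phi_i=\chi_{x_i}\psi_i$ such that $\sum_i\|\psi_i'\|^2\le Ck^4$. Consequently, for $q\in\mathcal E_k$ and $v\in L^2$,*
$$\sup_{[0,1]}|q|\le Ck^2\|q\|,\qquad|\langle v,q\rangle|\le Ck^2\|q\|\sup|\hat v|,\qquad|\langle v,q\rangle_L|\le Ck^2\|q\|\,M_L(v).\tag{9}$$

*Proof.* Let $\phi_1,\dots,\phi_k$ be the Gram–Schmidt basis. Then
$$\phi_i'=2\pi\mathrm jx_i\phi_i+\sum_{l<i}\langle\phi_i',\phi_l\rangle\phi_l .$$
For $l<i$ we have $\langle\phi_i,\phi_l'\rangle=0$, so integration by parts gives $\langle\phi_i',\phi_l\rangle=[\phi_i\bar\phi_l]_0^1$. By (8), $\sum_i|\phi_i(t)|^2\le Ck^2$ for $t=0,1$. Therefore
$$\sum_i\|\psi_i'\|^2=\sum_{l<i}\big|[\phi_i\bar\phi_l]_0^1\big|^2\le Ck^4 .$$

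By Cauchy–Schwarz, the Fourier coefficients of the even $2$-periodic extension of $\psi_i$ have $\ell^1$ norm at most $C(1+\|\psi_i'\|)$. Expanding $q$ in the basis, we see that on $[0,1]$ it is a series of exponentials $\chi_x$ whose coefficients have $\ell^1$ norm at most $Ck^2\|q\|$. All three bounds in (9) follow. ∎

**Lemma 8.** *Let $X\subset\mathbb R$ be finite, let $k=\#X+n$, and put $\kappa=Ck^3K^{-1/2}$ with $C$ sufficiently large. If $\kappa<1$, there is a set $G\subset\mathcal J$ of probability at least $1-\kappa$ with the following property. For $\lambda\in G$ and every $a$, each $p\in\mathcal E_n$ has an alias $\tilde p$ such that*
$$\big|\|q\|_L^2-\|q\|^2\big|\le\kappa\|q\|^2$$
*for every exponential sum $q$ whose nodes lie in $X$ or are nodes of $\tilde p$.*

*Proof.* Put $d=k\sqrt K$, so that $d\le K/2$. Let $G$ consist of those $\lambda$ for which $|x-x'-l/\lambda|>d$ for all $x,x'\in X$ and all integers $l\ne0$.

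For a given pair with $y=x-x'>0$, a violation requires $y/(3K)\le l\le2y/K$. Each such $l$ confines $1/\lambda$ to an interval of length $2d/l$, which has probability at most $4d/(lK)$. Summing over $l$ and over the pairs shows that $\mathbb P(\lambda\notin G)\le Ck^3K^{-1/2}$.

Fix $\lambda\in G$. Form a graph on $X$ and the nodes of $p$, joining two points when their distance modulo $1/\lambda$ is less than $\sqrt K$. In each component choose a spanning tree, rooted at a point of $X$ if there is one. Keep the root fixed, and translate the other points by multiples of $1/\lambda$ so that neighbours in the tree are within $\sqrt K$ of each other.

Each component now has diameter at most $d$. By the definition of $G$, no point of $X$ has moved. The translated nodes of $p$ define $\tilde p$.

Take the basis of Lemma 7 for the resulting set of nodes. For two indices $i,l$, put $x=x_i-x_l$ and $F=\psi_i\bar\psi_l$. Then
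$$\phi_i\bar\phi_l=F\chi_x,\qquad\int_0^1|F|\le1,\qquad\sup|F|+\int_0^1|F'|\le Ck^2 .$$

If the two nodes lie in one component, then $|x|\le d$. The error of a Riemann sum is at most $\lambda$ times the total variation, so
$$|\langle\phi_i,\phi_l\rangle_L-\langle\phi_i,\phi_l\rangle|\le C(k^2+d)/K .$$

Otherwise $\operatorname{dist}(x,\lambda^{-1}\mathbb Z)\ge\sqrt K$. All partial sums of $\lambda\chi_x$ along $L$ then have modulus at most $K^{-1/2}$. Summation by parts gives $|\langle\phi_i,\phi_l\rangle_L|\le Ck^2K^{-1/2}$.

Thus the sampled Gram matrix differs from the identity by at most $Ck^3K^{-1/2}$ in operator norm. ∎

### C. Proof of Theorem 2

All three parts follow from one comparison.

**Proposition 9.** *Let $0<\beta\le\frac12$ and $K\ge(2n/\beta)^C$, with $C$ sufficiently large. Suppose $f_0\in\mathcal E_n$, $\epsilon>0$ and $\|g-f_0\|\le\epsilon$. Then there are a set $G\subset\mathcal J$ of probability at least $1-\beta$ and a random variable $U\ge0$ with $\mathbb EU\le\beta^2\epsilon^2$ such that, whenever $\lambda\in G$, every $p\in\mathcal E_n$ has an alias satisfying*
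$$\|g-\tilde p\|^2-\|g-f_0\|^2\le\|g-p\|_L^2-\|g-f_0\|_L^2+\beta\big(\|g-\tilde p\|^2+\epsilon^2\big)+U.\tag{10}$$

*Proof.* By scaling, assume $\epsilon=1$. Let $\vartheta\in(0,1)$, to be fixed below. Start with $X$ equal to the set of nodes of $f_0$. Let $f$ be the orthogonal projection of $g$ onto the span of $\{\chi_x:x\in X\}$, and put $v=g-f$.

While $|\hat v(x)|>\vartheta$ for some $x$, add $x$ to $X$ and update $f$ and $v$. Each step lowers $\|v\|^2$ by more than $\vartheta^2$. The process therefore ends with
$$\#X\le n+\vartheta^{-2},\qquad\sup|\hat v|\le\vartheta,\qquad\|v\|\le1,\qquad\|f-f_0\|\le1 .$$

Take $G$ and $\tilde p$ from Lemma 8, and put $d=\|g-\tilde p\|$. The identity
$$\|g-\tilde p\|^2-\|g-f_0\|^2=\|f-\tilde p\|^2-\|f-f_0\|^2+2\operatorname{Re}\langle v,f_0-\tilde p\rangle$$
holds for both the continuous and the sampled inner product. The norms $\|f-\tilde p\|$ and $\|f_0-\tilde p\|$ are at most $d+1$. The sum $f_0-\tilde p$ has only $2n$ terms, regardless of the size of $X$.

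By Lemma 8 and (9), the continuous and sampled versions of the right side differ by at most
$$2\kappa(d+1)^2+Cn^2\big(M_L(v)+\vartheta\big)(d+1)\le\Big(2\kappa+\frac\beta4\Big)(d+1)^2+U,$$
where $U=Cn^4\beta^{-1}\big(M_L(v)^2+\vartheta^2\big)$.

If $K\ge1/\vartheta$, Proposition 6 gives $\mathbb EU\le Cn^4\beta^{-1}\vartheta^{1/192}$. This is at most $\beta^2$ when $\vartheta$ is a sufficiently large fixed power of $\beta/(2n)$. The hypothesis on $K$ then ensures both $K\ge1/\vartheta$ and $\kappa\le\beta/8$. Since $\tilde p=p$ on $L$, inequality (10) follows. ∎

We shall also use the following fact. If each event in a sequence has probability at least $1-\eta$, then infinitely many of them occur with probability at least $1-\eta$.

*Proof of (a).* For fixed $f\in\mathcal E_n$ we have $\mathbb E\|g-f\|_L^2=\|g-f\|^2$. This proves the upper bound.

For the lower bound, take $\beta=\eta/8$, $\epsilon>E_n(g)$, and $f_0$ with $\|g-f_0\|\le\epsilon$. For $\lambda\in G$, inequality (10) gives
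$$E_n(g;L)^2\ge(1-\beta)E_n(g)^2-\beta\epsilon^2-U+\big(\|g-f_0\|_L^2-\|g-f_0\|^2\big).$$
The last bracket has mean zero over $a$ for each $\lambda$. Hence
$$\mathbb E\,E_n(g;L)^2\ge(1-\beta)^2E_n(g)^2-(\beta+\beta^2)\epsilon^2 .$$
Let $\epsilon\downarrow E_n(g)$. ∎

*Proof of (b).* Make the same choices. By Markov's inequality, with probability at least $1-2\beta$ we have $\lambda\in G$ and $U\le\beta\epsilon^2$. Then (10) yields
$$(1-\beta)\|g-\tilde p\|^2\le(1+2\beta)\epsilon^2+\|g-p\|_L^2-E_n(g;L)^2 .$$
Since $(1+2\beta)/(1-\beta)\le1+\eta$, it remains to let $\epsilon\downarrow E_n(g)$ along a sequence. ∎

*Proof of (c).* Let $\beta=c\eta^2n^{-8}$ with a small absolute constant $c$. The number
$$\epsilon_*=\inf_{f\in\mathcal E_n}\|g-f\|_{(\beta)}$$
is finite. Given $\epsilon>\epsilon_*$, choose $f_0\in\mathcal E_n$ so that $u=g-f_0$ satisfies $\epsilon_0:=\|u\|_{(\beta)}\le\epsilon$.

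Choose $\tau\ge0$ and a set $B$ of measure $\beta$ such that $|u|\ge\tau$ on $B$ and $|u|\le\tau$ off $B$. Then $\|u\mathbf 1_{B^c}\|=\epsilon_0$. Apply Proposition 9 to $g_1=g-u\mathbf 1_B$ and $f_0$.

The function $F=\min(|u|,\tau)^2$ satisfies
$$\int F=\epsilon_0^2+\beta\tau^2,\qquad\int F^2\le\tau^2\int F\le\beta^{-1}\Big(\int F\Big)^2 .$$
Apply Lemma 5 and Chebyshev's inequality to $F$ and to $\mathbf 1_B$. We find that, with probability at least $1-4\beta$,
$$\lambda\in G,\qquad U\le\beta\epsilon^2,\qquad S_L(\mathbf 1_B)\le2\beta,\qquad\|u\|_L^2\ge(1-\beta)\epsilon_0^2 .\tag{11}$$

Assume (11). Given $p$, take the alias from Proposition 9 and put $d=\|g_1-\tilde p\|$. Then
$$d^2\le\epsilon_0^2+\|g_1-p\|_L^2-\|u\mathbf 1_{B^c}\|_L^2+2\beta(d^2+\epsilon^2).\tag{12}$$

On $L\cap B$ we have $g_1-p=f_0-\tilde p$. By (9) and (11), the number $z=\|(g_1-p)\mathbf 1_B\|_L$ satisfies $z^2\le C\beta n^4(d^2+\epsilon^2)$. Expanding $g-p=(g_1-p)+u\mathbf 1_B$ gives
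$$\|g-p\|_L^2\ge\|g_1-p\|_L^2+(1-\sqrt\beta)\|u\mathbf 1_B\|_L^2-z^2/\sqrt\beta .$$
Insert this in (12) and use the last bound in (11). We obtain
$$d^2\le\|g-p\|_L^2+Cn^4\sqrt\beta\,(d^2+\epsilon^2)\le\|g-p\|_L^2+\frac\eta4(d^2+\epsilon^2).$$

Let $D=\inf_{\tilde p\sim p}\|g-\tilde p\|_{(\beta)}$. Since $g=g_1$ off $B$, we have $\epsilon_*\le D\le d$. Therefore
$$(1-\eta/4)D^2\le\|g-p\|_L^2+\eta\epsilon^2/4 .$$
Let $\epsilon\downarrow\epsilon_*$ along a sequence. With probability at least $1-\eta$, we get $(1-\eta/2)D^2\le\|g-p\|_L^2$ for all $p$. This proves (c), because $\beta\le\eta$. ∎

### D. Proof of Theorem 4

**Lemma 10.** *Let $q\in\mathcal E_k$ take the values $y_0,\dots,y_m$ along a progression, where $m\ge k$. If $|y_i|\le\tau$ for $i<k$, then $|y_k|\le(2^k-1)\tau$ and $\max_i|y_i|\le(2m)^k\tau$.*

*Proof.* Continue the sequence by its formula $y_i=\sum_{l=1}^k\alpha_lz_l^i$, where $|z_l|=1$. It satisfies the recurrence with characteristic polynomial $\prod_l(z-z_l)$, whose coefficients have total modulus at most $2^k$. This gives the first bound.

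Set $y^{(0)}=y$ and $y_i^{(l)}=y_{i+1}^{(l-1)}-z_ly_i^{(l-1)}$. Then $y^{(k)}=0$, and $|y_0^{(l)}|\le2^l\tau$ for $l<k$. Consequently
$$\max_{i\le m}|y_i^{(l)}|\le2^l\tau+m\max_{i\le m}|y_i^{(l+1)}| .$$
Iterating gives the second bound. ∎

*Proof of Theorem 4.* Put
$$\eta=\frac1{32n^2},\qquad K=\big\lceil(2n/\eta)^{C_0}\big\rceil,\qquad\rho_0=\frac1{4K^2}.$$
Suppose that $R\le\epsilon$ outside a set of measure $\rho\le\rho_0$.

Call $2n+1$ consecutive points of $L$ a *window*. The expected number of windows with residual greater than $\epsilon$ is
$$\int_{\mathcal J}\frac{2K}\lambda\,\big|\{t:R(t,t+2n\lambda)>\epsilon\}\big|\,d\lambda\le\frac{4K^2\rho}{2n}\le\frac12 .$$
Hence some $L$ has no such window and also satisfies the conclusion of Theorem 2(c). Fix it.

Choose $p_0,p_1,\ldots\in\mathcal E_n$ that fit $g$ to within $2\epsilon$ on the successive windows. Each difference $p_{i+1}-p_i$ lies in $\mathcal E_{2n}$ and has modulus at most $4\epsilon$ on the $2n$ common points of the two windows. Lemma 10 bounds it at all later points of $L$. Telescoping gives
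$$\max_L|g-p_0|\le A\epsilon,\qquad A=2+8K(4K)^{2n}.$$

Thus $\|g-p_0\|_L^2\le2A^2\epsilon^2$, and some alias $f$ of $p_0$ satisfies $\|g-f\|_{(\eta)}<2A\epsilon$. By Chebyshev's inequality,
$$|g-f|\le\tau:=2A\epsilon/\sqrt\eta$$
outside a set $B$ of measure at most $2\eta=1/(16n^2)$.

We now use self-correction, as in [9], [10]. Fix $t\in[0,1]$. Let $\mu(t)$ be the least number such that $R(t,t')\le\mu(t)$ for a set of $t'$ of measure at least $1/2$.

For uniform $t'$ and $1\le k\le2n$, the point $t+k(t'-t)/(2n)$ lies in $B$ with probability at most $2n|B|$. All $2n$ points therefore avoid $B$ with probability at least $3/4$. Choose such a $t'\ne t$ with $R(t,t')\le\mu(t)$.

For any $y>\mu(t)$, some $p\in\mathcal E_n$ fits $g$ to within $y$ on this progression. Then $|p-f|\le\tau+y$ at its $2n$ points other than $t$. Apply the first bound of Lemma 10 to $p-f$, traversing the progression towards $t$, and let $y\downarrow\mu(t)$. This gives
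$$|g(t)-f(t)|\le4^n\big(\tau+\mu(t)\big)\qquad\text{for every }t\in[0,1].\tag{13}$$

By Fubini's theorem, $\mu>\epsilon$ on a set of measure at most $2\rho$. Since $K\le(2n)^C$ and $\tau\le(2n)^{Cn}\epsilon$, this proves (a).

For the upper bound in (b), assume $\|R\|_{L^s}<\infty$ and take any $\epsilon>\|R\|_{L^s}/\rho_0$. By Markov's inequality, the preceding argument applies. Markov's inequality also gives $\mu(t)\le2\int R(t,t')\,dt'$, so $\|\mu\|_{L^s}\le2\|R\|_{L^s}$. Take norms in (13) and let $\epsilon\downarrow\|R\|_{L^s}/\rho_0$. The upper bound follows once $C_1$ is large enough.

For the lower bound, every $f\in\mathcal E_n$ satisfies
$$R(t,t')\le\max_{0\le k\le2n}|g-f|\Big(t+\frac k{2n}(t'-t)\Big).$$
For independent uniform $t$ and $t'$, each of these $2n+1$ points has density at most $2$. Hence $\|R\|_{L^s}\le(4n+2)^{1/s}\|g-f\|_{L^s}$. ∎
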